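# On the Optimal Relaxation Parameter of ART in Model Problems of Tomography with Incomplete and Complete Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algebraic reconstruction technique (ART), with a constant relaxation parameter $\omega$ and the views in their natural order, is analyzed as the number $p$ of views tends to infinity. The first model is cross-hole tomography, periodic and band limited in depth. For media that taper off near the wells and whose dips lie strictly inside the aperture, the worst error after $t$ sweeps is shown to be

$$\max\left\{e^{-2\omega t},\ \exp\left(-\frac{8(2-\omega)t^2}{\pi^2\gamma\,\omega p}\right)\right\}+o(1),$$

uniformly for $\omega$ bounded away from 2, where $\gamma$ describes the range of dips. For a fixed tolerance, the best $\omega\in(0,2)$ is asymptotic to an explicit multiple of $p^{-1/3}$. It needs of order $p^{1/3}$ sweeps, against $p^{1/2}$ for $\omega=1$. In the second model, equally spaced parallel views of a disk, the spectral radius is smallest at $\omega\sim\pi\sqrt{2/p}$.

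## INTRODUCTION

For the model problem of elliptic equations, Young [14] found the best relaxation parameter of SOR and showed that it lowers the order of the number of sweeps. ART is SOR applied to the Gram matrix of the rays, but to our knowledge no such result exists for it. Elsner, Koltracht, and Neumann [1], whose application was cross-hole tomography, recorded the choice of $\omega$ as an open question. They gave this as their reason for seeking speed in asynchronous computation instead. We answer the question asymptotically in two model problems, the first of which is an idealization of theirs.

The closest earlier work is that of Hamaker and Solmon [2] and Natterer [9, Chapter V], who split ART for a disk into finite matrices, one for each polynomial degree. Numerical evaluation of these matrices shows that consecutive views reduce the low degrees slowly unless $\omega$ is small. Herman and Meyer [4] tuned the parameter and the order experimentally. Worst-case estimates for general matrices are given by Oswald [10], Oswald and Zhou [11], and Yu and Diakonikolas [15]. Hansen and Hochstenbach [3] explain the first few sweeps through eigenvalues near zero, and leave the subsequent transient phase open. With incomplete data this is the phase that matters, since the spectral radius is set by components that the data hardly determine.

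Section 1 describes the cross-hole model, which is periodic and band limited in depth and is not discretized horizontally. The error is measured on tapered media whose dips are at most a fraction $\gamma<1$ of the way across the aperture from either edge. Theorem 1, in Section 2, gives the limiting error as a function of $\omega$ and $t$. It follows that for a fixed tolerance $\epsilon$ the best constant parameter is

$$\omega\sim\left(\frac{4\log(1/\epsilon)}{\pi^2\gamma\,p}\right)^{1/3}.$$

The exponent has the following origin. At each vertical wavenumber, and away from the edges of the aperture, a sweep acts as multiplication by an explicit function. A small $\omega$ damps the short waves slowly. A large $\omega$ makes the sweep almost unitary on the long waves. Their error then drifts across the aperture until it reaches the first view, where it is absorbed. Most of the proof is devoted to this absorption.

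With complete data the aperture has no edge. Theorem 2 treats equally spaced views of a disk, with the spectral radius as the measure, and there the exponent is $1/2$. Section 3 shows that in the cross-hole model, for a small tolerance, the asynchronous scheme of [1] takes at least a fixed fraction of the time of one sequential sweep, however many processors it has.

The results concern constant $\omega$ and the natural order. We make no claim about arbitrary matrices or other orderings. Several tools are borrowed. The generating functions in Lemma 4 are those used for stationary sequences by Kwapień and Mycielski [6]. The operator $Z$ of Lemma 5 is built from Kato's adiabatic transport [5]. Lemma 7 is a positive commutator argument in the manner of Mourre [8], with a first-order relative of the operator of Slepian and Pollak [13].

## 1. CROSS-HOLE RECONSTRUCTION FROM INCOMPLETE DATA

Let $J=(-\frac12,\frac12)$ and $H=L^2(J)$. Write $a(\tau)$ for the unit vector $x\mapsto e^{i\tau x}$, and put $\hat f(\tau)=\int f(x)e^{-i\tau x}\,dx$. Elements of $H$ are extended by zero when they are transformed. The *spectrum* of a function is the support of its transform.

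The wells lie at $x=\pm\frac12$. The depth $z$ is periodic with an odd period $L\ge p$, and there is a sensor at each integer depth in each well. We consider the media that these sensors resolve in depth:

$$u(x,z)=L^{-1/2}\sum_{\xi\in\Xi}u_\xi(x)e^{-i\xi z},\qquad \Xi=\{2\pi k/L:|k|<L/2\},\quad u_\xi\in H.$$

For $0\le j\le p$, the $j$th *view* consists of the $L$ rays joining $(-\frac12,m)$ to $(\frac12,m+j)$. A shear reduces any other range of $p+1$ consecutive offsets to this one. The travel time along a ray, divided by its length, is

$$\int_J u\bigl(x,m+j(x+\tfrac12)\bigr)\,dx=\langle u,R_{jm}\rangle,\qquad (R_{jm})_\xi=L^{-1/2}e^{i\xi(m+j/2)}a(\xi j).$$

Thus there are $n=L(p+1)$ equations with rows of norm one.

ART starts from $v=0$ and repeats the *row step*

$$v\leftarrow v+\omega\langle u-v,R_{jm}\rangle R_{jm},\qquad 0<\omega<2.$$

A *sweep* uses each row once, with $j$ increasing. The rows of one view are orthonormal and span $\bigoplus_\xi\mathbb C\,a(\xi j)$. Hence a sweep acts on the $\xi$ component of the error $u-v$ by the contraction

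$$T=P_p\cdots P_1P_0,\qquad P_j=I-\omega\langle\,\cdot\,,a_j\rangle a_j,\qquad a_j=a(\xi j).\tag{1}$$

The wave $e^{-i\xi(z-\lambda x)}$ is constant along lines of slope $\lambda$. Fine structure of this kind can be recovered stably only if $\lambda$ lies within the range of ray slopes; see Quinto [12]. We therefore fix $\frac12<\gamma<1$ and a taper $\vartheta\in C_c^\infty(J)$ with $0\le\vartheta\le1$ and $\vartheta(0)=1$. The class $\mathcal V$ of *visible media* consists of the functions $\vartheta(x)U(x,z)$, where $U$ is a superposition of such waves with $0\ne\xi\in\Xi$ and $(1-\gamma)p\le\lambda\le\gamma p$, and $U$ has norm at most one in $L^2(\mathbb R\times\mathbb R/L\mathbb Z)$.

Let $E_p(\omega,t)$ be the supremum over $u\in\mathcal V$ of the norm of the error after $t$ sweeps. Put $d=\xi p$ and

$$V_d=\{\vartheta U:\ \|U\|_{L^2(\mathbb R)}\le1,\ U\text{ has spectrum in }[(1-\gamma)d,\gamma d]\}.$$

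Negative wavenumbers follow from positive ones by conjugation, so

$$E_p(\omega,t)=\max_{0<\xi\in\Xi}\ \sup_{f\in V_d}\|T^tf\|.\tag{2}$$

This quantity is nonincreasing in $t$.

The reflection $f\mapsto a(d)\bar f$ preserves $V_d$ and interchanges $T$ and $T^*$. Consequently $E_p(\omega,t)$ is also the supremum, over *all* media of norm one, of the inner product of the error with an element of $\mathcal V$. In this sense it measures the visible part of the error for an arbitrary medium.

## 2. MAIN RESULTS

Throughout, $\sigma=(2-\omega)/\omega$.

**THEOREM 1.** *Fix $\gamma$, $\vartheta$, and $\omega_0<2$. As $p\to\infty$,*

$$E_p(\omega,t)=\max\left\{e^{-2\omega t},\ \exp\left(-\frac{8\sigma t^2}{\pi^2\gamma p}\right)\right\}+o(1),\tag{3}$$

*uniformly in $0<\omega\le\omega_0$, $t\ge0$, and odd $L\ge p$. Moreover, $E_p(\omega,t)\to1$ whenever $1\le\omega<2$ and $t=o(\sqrt p)$.*

**COROLLARY.** *Fix also $0<\epsilon<1$, put $\ell=\log(1/\epsilon)$, and let $N_p(\omega)$ be the least $t$ with $E_p(\omega,t)\le\epsilon$. Uniformly for $\omega\le\omega_0$,*

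$$N_p(\omega)\sim\max\left\{\frac{\ell}{2\omega},\ \pi\sqrt{\frac{\gamma\ell p}{8\sigma}}\right\}.$$

*Every minimizer $\omega_p$ of $N_p$ over $(0,2)$ satisfies*

$$\omega_p\sim\left(\frac{4\ell}{\pi^2\gamma p}\right)^{1/3},\qquad N_p(\omega_p)\sim\left(\frac{\pi^2\gamma\ell^2p}{32}\right)^{1/3}.$$

*Proof.* Solving (3) for $t$ gives the first formula. Its right side tends to infinity uniformly, so rounding is immaterial. The last assertion of Theorem 1 excludes $\omega\ge1$ from the minimization. On $(0,1]$ one entry of the maximum decreases and the other increases, and equating them gives the result. ∎

The proof of Theorem 1 rests on seven lemmata. Limits are taken along sequences of problems with $p\to\infty$, and we pass to subsequences freely. Constants $C$ may depend on $\omega_0$, $\gamma$, and fixed cutoff functions. For $0<\xi\le\pi$ define

$$s=\frac{\sigma\xi}{2\pi},\qquad h_\xi(x)=\frac1\pi\log\frac{\sin(\xi(1+2x)/4)}{\sin(\xi(1-2x)/4)},\qquad w=\frac{s-1+ih_\xi}{s+1+ih_\xi}.\tag{4}$$

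**LEMMA 1.** *If $f\in H$ vanishes near $\pm\frac12$ and $v=(1-w)f$, then*

$$\|Tf-wf\|^2\le\frac\xi\pi\sum_{j\notin[0,p]}|\hat v(\xi j)|^2.$$

*Proof.* Put $c_j=\xi\hat v(\xi j)/(2\pi)$ for $j\in\mathbb Z$. Then $\sum c_ja_j$ is the Fourier series of $v$ on $(-\pi/\xi,\pi/\xi)$. Define $f_j=f-\sum_{k<j}c_ka_k$. Summing the logarithmic series gives

$$\frac1\omega+\sum_{k\ge1}\frac{\sin(\xi k/2)}{\xi k/2}\,e^{i\xi kx}=\frac\pi\xi\bigl(s+1+ih_\xi(x)\bigr),$$

uniformly on compact subsets of $J$. Since $f=\frac12(s+1+ih_\xi)v$, it follows that

$$\hat f(\xi j)=\frac{c_j}\omega+\sum_{k<j}c_k\langle a_k,a_j\rangle .$$

This says that $c_j=\omega\langle f_j,a_j\rangle$, or $f_{j+1}=P_jf_j$. Therefore $Tf_0=f_{p+1}$, which means

$$Tf-wf=T\sum_{j<0}c_ja_j+\sum_{j>p}c_ja_j.$$

Parseval's identity completes the proof. ∎

We record some properties of $w$ near a compact set $K\subset J$. In a complex neighborhood of $K$ the functions $h_\xi$ are holomorphic and uniformly bounded, and they are real on the real axis. As $\xi\to0$ they converge to $h_0(x)=\pi^{-1}\log\frac{1+2x}{1-2x}$. The *drift speed* is

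$$\nu=\frac{2h_0'}{1+h_0^2}=\frac{8\cosh^2(\pi h_0/2)}{\pi(1+h_0^2)}\ \ge\ \frac8\pi(1+h_0^2),\tag{5}$$

with equality at $x=0$.

The identity $1-|w|^2=4(s-\operatorname{Im}h_\xi)/|s+1+ih_\xi|^2$ gives the following, for $x\in K$ and $|y|\le y_0$ with $y_0$ small.

- **(W1)** $|w(x+iy)|\le e^{C|y|}$ and $|1-w(x+iy)|\le C/(1+s)$.
- **(W2)** If $s\ge s_0>0$, then $|w(x+iy)|\le1-1/(Cs)$, where $y_0$ and $C$ depend on $s_0$.
- **(W3)** If $s,\xi\to0$ and $\eta>0$ is fixed, then eventually $\log|w(x+iy)|\le\nu(x)y+\eta|y|$, where $y_0$ depends on $\eta$.

For (W3), note that $|w|\le1$ on $K$, that $w\to w_0=(ih_0-1)/(ih_0+1)$, and that $\partial_y\log|w_0|=\nu$ on $K$. The same identity shows that on $K$

$$\log|w|\sim-\frac2s\quad(s\to\infty),\qquad \log|w|\sim-\frac{2s}{1+h_0^2}\quad(s,\xi\to0).\tag{6}$$

**LEMMA 2.** *Fix $\varphi\in C_c^\infty(J)$ and $y_0>0$. Let $W$ be holomorphic near $\operatorname{supp}\varphi+i[-y_0,y_0]$, and suppose that on this set*

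$$|W(x+iy)|\le B\max(e^{-\alpha y},e^{-\beta y}),\qquad\alpha\le\beta.$$

*Let $\|U\|_{L^2(\mathbb R)}\le1$, with spectrum in an interval $\Sigma\subset[0,d]$. Then for every integer $q\ge1$,*

$$|\widehat{\varphi WU}(\tau)|\le C_qB\sqrt d\ \operatorname{dist}(\tau,\Sigma+[\alpha,\beta])^{-q}.$$

*Proof.* Use the standard almost analytic extension: let $\tilde\varphi(x+iy)$ be $\sum_{k<q}\varphi^{(k)}(x)(iy)^k/k!$ times a cutoff in $y$. Then $|\bar\partial\tilde\varphi|\le C_q|y|^{q-1}$. For $\tau<\alpha$, Stokes' formula in the upper half plane gives

$$|\widehat{\varphi W}(\tau)|\le C_qB\int_0^\infty y^{q-1}e^{-(\alpha-\tau)y}\,dy\le C_qB(\alpha-\tau)^{-q}.$$

For $\tau>\beta$ use the lower half plane. Now convolve with $\hat U$, whose $L^1$ norm is at most $\sqrt{2\pi d}$. ∎

Suppose that $d\to\infty$ and that $\Sigma+[\alpha,\beta]\subset[\eta d,(1-\eta)d]$ for a fixed $\eta>0$. Apply Lemma 2 to $(1-w)W$ and insert the result in Lemma 1. For every $q$ this gives

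$$\|(T-w)\varphi WU\|\le C_qB(1+s)^{-1}d^{-q}.\tag{7}$$

**LEMMA 3.** *Let $d\to\infty$ and $f=\varphi U$, where $\varphi\in C_c^\infty(J)$ is fixed, $\|U\|_{L^2(\mathbb R)}\le1$, and $U$ has spectrum in $[\gamma_1d,\gamma d]$ for a fixed $\gamma_1>0$. Then $\|T^tf-w^tf\|\to0$ in each of the following cases:*

*(a) $t=o(d)$;*

*(b) $s$ is bounded away from zero;*

*(c) $s,\xi\to0$ and $t/d\to\theta$, where $\theta\nu<\gamma_1$ on $\operatorname{supp}\varphi$.*

*Proof.* The norm is at most $\sum_{k<t}\|(T-w)w^kf\|$. We apply (7) with $W=w^k$.

In case (a), (W1) allows $B=1$ and $[\alpha,\beta]=[-Ck,Ck]$. In case (c), (W3) allows $B=1$ and

$$[\alpha,\beta]=[-k(\max\nu+\eta),\ -k(\min\nu-\eta)],\tag{8}$$

with the extrema taken over $\operatorname{supp}\varphi$. In both cases there are $O(d)$ terms. In case (b), (W2) allows $\alpha=\beta=0$ and $B=(1-1/(Cs))^k$, and these values of $B$ sum to $O(s)$. ∎

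Lemma 3 describes the error until it reaches the edge of the aperture. The remaining lemmata follow it beyond that time. **In Lemmata 4–7 we assume $\omega\le\omega_0$.** Then $\sigma\omega$ lies between positive constants, so $\xi/\omega\le Cs$ and $\xi\le Cs$.

**LEMMA 4.** *Let $e_0=e$ and $e_{j+1}=P_je_j$ for $j\ge0$. For every Lipschitz function $\varphi$ on $J$,*

$$\xi\sum_{j\ge0}|\langle e_j,\varphi a_j\rangle|^2\le C\|\varphi\|_{\rm Lip}^2\|e\|^2,$$

*where the Lipschitz norm includes the supremum norm.*

*Proof.* Let $\|\varphi\|_{\rm Lip}\le1$. For $|z|<1$ put

$$G_\varphi(z)=\sum_{j\ge0}\langle e,\varphi a_j\rangle z^j,\qquad K_\varphi(z)=\int_J\frac{z\,\bar\varphi(x)}{e^{i\xi x}-z}\,dx,\qquad F=\frac1\omega+K_1.$$

The squared Hardy norms of $G_\varphi$ and $G_1$ are at most $2\pi\|e\|^2/\xi$. The coefficients $c_j=\omega\langle e_j,a_j\rangle$ have generating function $G_1/F$, so

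$$\sum_{j\ge0}\langle e_j,\varphi a_j\rangle z^j=G_\varphi-G_1K_\varphi/F.$$

It suffices to bound $K_\varphi/F$. We have

$$2F(z)=\sigma+\int_J\frac{e^{i\xi x}+z}{e^{i\xi x}-z}\,dx.$$

Thus $\operatorname{Re}F\ge\sigma/2$, and $K_\varphi/F$ lies in the Hardy space $H^2$. We need only bound it almost everywhere on the circle.

Let $z=e^{i\xi y}$ with $|y|\le\pi/\xi$, and put $M=1/(\xi(1+|y|))$. We claim that $|F|\ge M/C$.

- If $|y|<\frac12$, then $\operatorname{Re}F\ge\pi/\xi$.
- If $|y|>\frac12$ and $M\ge1$, then $2\operatorname{Im}F=\int_J\cot(\xi(y-x)/2)\,dx$. The integrand has one sign and modulus at least $M/C$.
- If $M<1$, use $\operatorname{Re}F\ge\sigma/2$.

Let $y_*$ be the point of $\bar J$ nearest to $y$. Since $|e^{i\xi x}-z|\ge\xi|x-y|/C$, we have $|K_\varphi-\bar\varphi(y_*)K_1|\le CM$. Finally, $|K_1|\le|F|+1/\omega\le C|F|$. ∎

We next introduce the limit of a sweep as $s\to0$. For $e\in H$ solve

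$$Y(0)=e-\hat e(0)a(0),\qquad \dot Y(\tau)=-c(\tau)a(\tau),\qquad c(\tau)=\langle Y(\tau),\dot a(\tau)\rangle,$$

and put $Ze=Y(d)$. Differentiation shows that $\langle Y,a\rangle=0$, that $\|Y\|$ is constant, and that $\dot c=\langle Y,\ddot a\rangle$. In particular,

$$e-Ze=\hat e(0)a(0)+\int_0^dc(\tau)a(\tau)\,d\tau,\qquad \|e\|^2-\|Ze\|^2=|\hat e(0)|^2.\tag{9}$$

Let $D=-i\,d/dx$. For $k=1,2$ we have

$$D^k(I-T)e=\sum_{j=0}^p(\xi j)^k(e_j-e_{j+1}),\qquad D^k(I-Z)e=-\int_0^d\tau^k\dot Y\,d\tau.$$

Summation and integration by parts give

$$\|D^k(I-T)\|\le2d^k,\qquad\|D^k(I-Z)\|\le2d^k.\tag{10}$$

Finally, let $A=(\frac14-x^2)D+ix$. This operator is symmetric on the Sobolev space $H^1(J)$.

**LEMMA 5.** *We have $\int_0^d|c|^2\,d\tau\le C\|e\|^2$ and $\|T-Z\|\le Cs(1+1/d)$. For $e\in H^1(J)$,*

$$\langle Ae,e\rangle-\langle AZe,Ze\rangle\ \ge\ \frac1{4\pi}\|e-Ze\|^2-|\hat e(0)|\,\|e\|.\tag{11}$$

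*Proof.* Let $\|e\|=1$, so that $|c|,|\dot c|\le1$. Put $\tau_j=\xi j$ and $\tilde e_j=Y(\tau_j)+(\xi/\omega)c(\tau_j)a_j$. Then $P_j\tilde e_j=\tilde e_j-\xi c(\tau_j)a_j$, and

$$\Delta_j:=\tilde e_{j+1}-P_j\tilde e_j=\int_{\tau_j}^{\tau_{j+1}}\Bigl(\frac\xi\omega-(\tau_{j+1}-\tau)\Bigr)(\dot c+ixc)\,a(\tau)\,d\tau.$$

First keep $d$ fixed, take $\omega=1$, and let $\xi\to0$. Since $\|\Delta_j\|\le C\xi^2$, the ART iterates started at $Y(0)$ converge uniformly to $Y$. Lemma 4, with $\varphi=x$ and $\varphi=x^2$, then yields

$$\int_0^d(|c|^2+|\dot c|^2)\,d\tau\le C,$$

with $C$ independent of $d$.

Now return to the given $\xi$ and $\omega$. For a unit vector $v$ put $v_j=P_{j+1}\cdots P_pv$. Then

$$\langle P_p\tilde e_p-T\tilde e_0,v\rangle=\sum_{j<p}\langle\Delta_j,v_j\rangle .$$

The $v_j$ are the iterates of the reversed sweep, to which Lemma 4 applies by reflection. Use that lemma with $\varphi=e^{i\eta x}$ and $\varphi=xe^{i\eta x}$, and integrate over $0\le\eta\le\xi$. By the Cauchy–Schwarz inequality the sum is $O(\xi/\omega)$. The differences $\tilde e_0-Y(0)$ and $P_p\tilde e_p-Y(d)$ are also $O(\xi/\omega)$. Hence $\|TY(0)-Ze\|\le Cs$.

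It remains to estimate $Ta_0$. From $P_ja_j=(1-\omega)a_j$ and $\|a_{j+1}-a_j\|\le\xi$ we get

$$\|Ta_0\|\le|1-\omega|^{p+1}+\xi\sum_{j\ge1}|1-\omega|^j\le\frac C{\omega p}+\frac{C\xi}\omega\le Cs\Bigl(1+\frac1d\Bigr).$$

This proves the bound on $T-Z$.

For (11), observe that $Aa=\tau(\frac14a+\ddot a)+\dot a$. Hence $\langle Y,Aa\rangle=\tau\dot c+c$, and

$$\frac d{d\tau}\langle AY,Y\rangle=-2\operatorname{Re}\bar c\,(\tau\dot c+c)=-\frac d{d\tau}\bigl(\tau|c|^2\bigr)-|c|^2.$$

Integrating, and accounting for the initial projection, we obtain the identity

$$\langle Ae,e\rangle-\langle AZe,Ze\rangle=\int_0^d|c|^2\,d\tau+d\,|c(d)|^2+2\operatorname{Re}\overline{\hat e(0)}\,c(0).$$

By (9) and Plancherel's theorem, $\|e-Ze\|^2\le2|\hat e(0)|^2+4\pi\int_0^d|c|^2$. Since $|\hat e(0)|\le1$ and $|c(0)|\le12^{-1/2}$, inequality (11) follows. ∎

**LEMMA 6.** *If $d$ is bounded, $t\to\infty$, and $\omega pt\to\infty$, then $\|T^tf\|\to0$ for $f\in V_d$.*

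*Proof.* Let $d\to d_*$. Since $\|f\|\le\sqrt d$, we may assume $d_*>0$. The functions $f$ are bounded in $H^1(J)$, so we may also assume that they converge in $H$. Put $\mu=\omega p$.

Suppose that $\mu\to\infty$. Then $s\to0$, and $T$ converges in norm to the operator $Z$ belonging to $d_*$. It suffices to show that $Z^k\to0$ strongly.

The vectors $e_k=Z^k(I-Z)e$ are bounded in $H^1(J)$ by (10), and $\sum|\hat e_k(0)|^2<\infty$ by (9). Summing (11) gives $\sum_{k<N}\|e_k-Ze_k\|^2=O(\sqrt N)$. The terms are nonincreasing, so $Z^k(I-Z)^2e\to0$.

If $Ze=e$, then (9) gives $\hat e(0)=0$, and $\int_0^{d_*}ca\,d\tau$ vanishes on $J$. By analyticity $c=0$. Then $Y\equiv e$, so $\hat e=0$ on $[0,d_*]$ and $e=0$. A contraction has the same fixed vectors as its adjoint. Thus $(I-Z)^2$ has dense range, and $Z^k\to0$ strongly.

Suppose instead that $\mu$ is bounded, so that $\omega\to0$. With the notation of Lemma 4, put

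$$Q(e)=\|e\|^2-\|Te\|^2=\sigma\sum_{j=0}^p|c_j|^2.$$

Then $\|e_j-e\|^2\le2\mu Q(e)$ for $j\le p+1$. Therefore

$$\frac1p\sum_{j=0}^p|\hat e(\xi j)|^2\le\frac{C}{\mu}Q(e).$$

For $\|e\|\le1$, the numbers $\|(I-T)T^ke\|^2$ are nonincreasing and have sum at most $2\mu$. Hence $Q(T^te)\le C\sqrt{\mu/t}$, and the displayed mean, evaluated at $T^te$, is $O((\mu t)^{-1/2})$.

The same holds for $T^*$. So every weak limit of vectors $T^{*t}e$ with $\|e\|\le1$ has a transform vanishing on $[0,d_*]$, and is zero. Taking $e=T^tf$ gives $\|T^tf\|^2=\langle f,T^{*t}e\rangle\to0$. ∎

**LEMMA 7.** *Suppose that $d\to\infty$, $t/d\to\theta\in(0,\infty)$, and $st\to S<\infty$. For $f\in V_d$,*

$$\limsup\|T^tf\|\le\exp\left(-\frac{16S\theta}{\pi\gamma}\right).$$

*If $\theta\ge1$, then $\|T^tf\|\to0$.*

*Proof.* Here $s$, $\xi$, and $\|T-Z\|$ are $O(1/d)$. We use the interpolation inequality

$$\|Dv\|\le C\bigl(\|v\|+\|v\|^{1/2}\|D^2v\|^{1/2}\bigr)$$

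on $J$. With (10) it gives $\|D(T-Z)\|=o(d)$.

Fix a small $\delta>0$. Below, $C$ may depend on $S$ and $\theta$ but not on $\delta$. The $O$ and $o$ terms may depend on $\delta$, and are uniform for $k\le2t$.

*Step 1: a comparison sequence.* Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $[1-\gamma,\gamma]$. Require also that $\zeta_1(\tau)=\tau\zeta'(\tau)$ satisfy $|\zeta_1|\le\delta$ for $\tau\le(1+\gamma)/2$. This is possible because $\int_0d\tau/\tau$ diverges. Fix $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\vartheta$. Put

$$\Pi=\zeta(D/d),\qquad f_k=w^kf,\qquad g_k=\chi\Pi f_k.$$

By Lemma 2 and (8), the $L^2$ norm of $\hat f_k$ on $\tau\ge(1+\gamma)d/2$ tends to zero. Hence $\|\zeta_1(D/d)f_k\|\le\delta+o(1)$.

For $m=\chi$ or $m=\chi w$, the commutator $[m,\Pi]$ has the Fourier kernel

$$\frac1{2\pi}\hat m(\tau-\tau')\bigl(\zeta(\tau'/d)-\zeta(\tau/d)\bigr).$$

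Here $\hat m$ decays rapidly, uniformly along the sequence. The last factor is $O(|\tau-\tau'|/d)$, and

$$|\tau|\,|\zeta(\tau'/d)-\zeta(\tau/d)|\le|\tau-\tau'|\,|\zeta_1(\tau'/d)|+O(|\tau-\tau'|^2/d).$$

Young's convolution inequality therefore gives

$$\|[m,\Pi]f_k\|=O(1/d),\qquad\|D[m,\Pi]f_k\|\le C\delta+o(1).$$

Now

$$g_k=\Pi f_k+[\chi,\Pi]f_k,\qquad wg_k-g_{k+1}=[\chi w,\Pi]f_k-[\chi,\Pi]f_{k+1}.$$

By (7), with $\varphi=\chi$ and $W=1$, the norm of $(T-w)g_k$ is $O(d^{-q})$ for every $q$. Its second derivative has norm $O(d^2)$ by (10), so its first derivative has norm $o(1)$. Consequently $b_k=Tg_k-g_{k+1}$ satisfies

$$\|b_k\|=O(1/d),\qquad\|Ab_k\|\le C\delta+o(1).\tag{12}$$

*Step 2: the remainder.* Put $f^\circ=f/(1-w)$, and define

$$e_k=T^k(I-T)f^\circ,\qquad r_k=e_k-g_k,\qquad\Phi_k=\langle Ar_k,r_k\rangle.$$

By (7) and Lemma 2, both $e_0$ and $g_0$ are $f+o(1)$. Thus $e_k=T^kf+o(1)$ and $r_0=o(1)$. Also $\|r_k\|\le C$ and $r_{k+1}=Tr_k+b_k$.

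Write $e_k=(I-Z)T^kf^\circ+(Z-T)T^kf^\circ$. By (9), Lemma 5, and Step 1, we have $r_k=V_k+\rho_k$ on $J$, where

- $V_k$ is bounded in $L^2(\mathbb R)$ and has spectrum in $[0,d]$;
- $\rho_k$ is bounded in $H$, and $\|D\rho_k\|=o(d)$.

In particular $\|Ar_k\|=O(d)$ and $\Phi_0=o(d)$.

Let $\kappa=(\frac14-x^2)_+^{1/2}$ and $B=\beta(D/d)$, where $\beta\in C_c(\mathbb R)$, $0\le\beta\le1$, and $\beta(\tau)=\tau$ on $[0,1]$. Then $\|[B,\kappa]\|\to0$, as one sees by approximating $\beta$ and $\kappa$ uniformly by test functions. We have $Ar_k=d\,\kappa^2BV_k+o(d)$. Using the symmetry of $A$ for the terms containing $\rho_k$, we obtain

$$\Phi_k/d=\langle B\kappa V_k,\kappa V_k\rangle+o(1)\ge\|B\kappa V_k\|^2-o(1)\ge\|\kappa^2BV_k\|^2-o(1).$$

Therefore

$$\|Ar_k\|^2\le d\,\Phi_k+o(d^2),\qquad\text{and in particular }\Phi_k\ge-o(d).\tag{13}$$

*Step 3: the remainder is controlled by its differences.* The set $\Gamma=w_0(\operatorname{supp}\vartheta)$ is a compact subset of the unit circle which does not contain 1. Let $\psi_l$ be the Fourier coefficients of a smooth function on the circle that equals $1/(1-z)$ on $\Gamma$. For fixed $M$ consider the polynomial

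$$m(z)=\sum_lm_lz^l=z^M\Bigl(1-(1-z)\sum_{|l|\le M}\psi_lz^l\Bigr).$$

The number $\epsilon_M=\max_\Gamma|m|$ tends to zero as $M\to\infty$. By (7), $m(T)e_0=m(w)f+o(1)$. Hence

$$\Bigl\|\sum_lm_lr_{k+l}\Bigr\|=\|T^km(T)e_0-\chi\Pi\,m(w)f_k\|\le2\epsilon_M+o(1).$$

It follows that, for $k\ge M$,

$$\|r_k\|\le\sum_{|l|\le M}|\psi_l|\,\|r_{k+l}-r_{k+l+1}\|+2\epsilon_M+o(1).$$

Square this inequality and sum it. The end terms contribute $O(M)$, the series $\sum|\psi_l|$ converges, and $M$ is arbitrary. Thus, uniformly for $N\le t$,

$$\sum_{k<N}\|r_k\|^2\le C\sum_{k<N}\|r_k-r_{k+1}\|^2+o(d).\tag{14}$$

*Step 4: the remainder is small on average.* Put $z_k=r_{k+1}-Zr_k=(T-Z)r_k+b_k$. Then $\|z_k\|=O(1/d)$ and $\|Az_k\|=o(d)$, and

$$\Phi_{k+1}=\langle AZr_k,Zr_k\rangle+2\operatorname{Re}\langle Ar_{k+1},z_k\rangle-\langle Az_k,z_k\rangle.$$

In the term containing $b_k$, move $A$ onto $b_k$. Then (11) and (12) give

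$$\Phi_{k+1}-\Phi_k\le-\frac{\|r_k-r_{k+1}\|^2}{4\pi}+\frac Cd\|Ar_{k+1}\|\,\|r_k\|+C|\hat r_k(0)|+C\delta+o(1).$$

By (9), $|\hat r_k(0)|^2=\|r_k\|^2-\|r_{k+1}\|^2+o(1)$, so $\sum_{k<t}|\hat r_k(0)|=o(d)$. Sum over $k<N$ and use (14). Split the product by the arithmetic-geometric mean inequality, and use (13). The result is

$$\Phi_N+\frac1C\sum_{k<N}\|r_k\|^2\le\frac Cd\sum_{k=1}^N\Phi_k+C\delta d+o(d),\qquad N\le t.$$

Since $t=O(d)$, Gronwall's inequality gives $\Phi_N\le C\delta d+o(d)$. Together with $\Phi_t\ge-o(d)$ this yields

$$\sum_{k<t}\|r_k\|^2\le C\delta d+o(d).$$

*Step 5: conclusion.* There is a $k$ with $(1-\sqrt\delta)t\le k<t$ and $\|r_k\|^2\le C\sqrt\delta+o(1)$. Hence

$$\|T^tf\|\le\|T^kf\|\le\|\Pi w^kf\|+C\delta^{1/4}+o(1).$$

Put $\theta'=(1-\sqrt\delta)\theta$. Split $\vartheta=\vartheta_1+\vartheta_2$ into nonnegative test functions such that $\theta'\nu\le\gamma+\delta$ on $\operatorname{supp}\vartheta_1$ and $\theta'\nu>\gamma$ on $\operatorname{supp}\vartheta_2$. Write $f=\vartheta U$.

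By Lemma 2 and (8), $w^k\vartheta_2U$ has negligible spectrum on the positive axis, so $\Pi w^k\vartheta_2U\to0$. On $\operatorname{supp}\vartheta_1$, (5) gives $1+h_0^2\le\pi(\gamma+\delta)/(8\theta')$. By (6),

$$\|w^k\vartheta_1U\|\le\exp\left(-\frac{16(1-\sqrt\delta)S\theta'}{\pi(\gamma+\delta)}\right)+o(1).$$

If $\theta\ge1$, we may take $\vartheta_1=0$, because $\nu\ge8/\pi$. Now let $\delta\to0$. ∎

*Proof of Theorem 1.* It suffices to consider sequences along which the limits

$$\Lambda_1=\lim2\omega t,\qquad\Lambda_2=\lim\frac{8\sigma t^2}{\pi^2\gamma p}$$

exist in $[0,\infty]$. For any choice of $\xi$,

$$\frac{st^2}d=\frac{\sigma t^2}{2\pi p}\longrightarrow\frac{\pi\gamma\Lambda_2}{16}.\tag{15}$$

*Upper bound.* We may assume $\Lambda_1,\Lambda_2>0$. Their product shows that $t^3/p$ is bounded below, so $t\to\infty$. Take any $\xi$ and $f\in V_d$. If $d$ is bounded, Lemma 6 gives $T^tf\to0$. If $d\to\infty$, there are three cases.

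(i) Let $s$ be bounded away from zero. Then Lemma 3(b) applies. If $s$ is bounded, $w^tf\to0$ by (W2). If $s\to\infty$, then (6) and $s\le1/\omega$ give $\limsup\|w^tf\|\le e^{-\Lambda_1}$.

(ii) Let $s\to0$ and $sd\to\infty$. By (15), $st\to\infty$. Put $t'=\min(t,\lfloor\sqrt{d/s}\rfloor)$, so that $t'=o(d)$ and $st'\to\infty$. Lemma 3(a) and (6) give $T^{t'}f\to0$.

(iii) Let $sd$ be bounded. By (15), $t/d$ is bounded away from zero. If $\lim t/d\ge1$, apply Lemma 7 at the time $\min(t,\lceil d\rceil)$ to get $T^tf\to0$. Otherwise Lemma 7 and (15) give $\limsup\|T^tf\|\le e^{-\Lambda_2}$.

*Lower bound.* Fix a small $\eta>0$ and a Schwartz function $U_0$ of norm one with spectrum in $[\gamma-\eta,\gamma]$. Put $U(x)=\sqrt d\,U_0(dx)$. As $d\to\infty$, this function concentrates at $x=0$. Hence $\vartheta U\in V_d$ differs by $o(1)$ from $\varphi U$, for any test function $\varphi$ equal to one near zero.

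Suppose that $\omega\to0$ and $\Lambda_1<\infty$. Take the largest $\xi\in\Xi$, so that $s\sim1/\omega$. Lemma 3(b) and (6) give $\|T^t\vartheta U\|\to e^{-\Lambda_1}$.

Suppose that $\omega p\to\infty$ and $0<\Lambda_2<\infty$. Then $t\to\infty$ and $t=O(\sqrt p)$. Consecutive values of $d$ differ by at most $2\pi$, so we can choose $\xi$ with

$$t/d\to\theta=\pi(\gamma-2\eta)/8.$$

Since $\nu(0)=8/\pi$, Lemma 3(c) applies when $\varphi$ has small support. By (6) and (15),

$$\|T^t\vartheta U\|\to\exp\bigl(-\Lambda_2\gamma/(\gamma-2\eta)\bigr).$$

Letting $\eta\to0$ gives $\liminf E_p\ge e^{-\Lambda_2}$. The case $\omega p\to\infty$, $\Lambda_2=0$ follows by increasing $t$.

Two cases remain. If $\Lambda_1<\infty$ and $\omega$ has a positive limit, then $t$ is bounded and $\Lambda_2=0$. If $\Lambda_2<\infty$ and $\omega p$ is bounded, then $t$ is bounded and $\Lambda_1=0$. In either case what has been proved gives $E_p\to1$. This establishes (3).

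Finally, let $1\le\omega<2$ and $t=o(\sqrt p)$. Choose $d\sim\sqrt p$. Then $t=o(d)$ and $st\to0$, so Lemma 3(a) and (6) give $\|T^t\vartheta U\|\to1$. ∎

**REMARK.** The optimal iteration is stable under inconsistent data. Since

$$|(1-\omega)r+\omega\delta|^2\le|r|^2+|\delta|^2/\sigma,$$

a perturbation of the data with Euclidean norm $\eta$ changes the result of $t$ sweeps by at most $\eta\sqrt{t/\sigma}$. At the optimum of the Corollary this is asymptotic to $\frac12\eta\sqrt\ell$, independently of $p$.

We turn to complete data. For $0\le j<p$, let $Q_j$ be the orthogonal projection of $L^2$ of the unit disk onto the functions constant along lines of direction $\pi j/p$. A sweep acts on the error by $(I-\omega Q_{p-1})\cdots(I-\omega Q_0)$. Let $\varrho_p(\omega)$ be its spectral radius on the orthogonal complement of the common nullspace of the $Q_j$.

We use the following known decomposition [2, 7, 9]. The space is the orthogonal sum, over $M\ge1$, of the spaces of orthogonal polynomials of degree $M-1$. On the $M$th space, $Q_j$ is the projection onto a unit vector. The inner product of the $j$th and $k$th vectors is $\sin M\phi/(M\sin\phi)$, where $\phi=\pi(j-k)/p$.

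**THEOREM 2.** *For this model, as $p\to\infty$ and uniformly in $0<\omega<2$,*

$$\sqrt p\,\log\frac1{\varrho_p(\omega)}=\min\left\{\frac{\omega\sqrt p}2,\ \frac{\pi^2}{\omega\sqrt p}\right\}+o(1).$$

*Thus the minimizing parameter is asymptotic to $\pi\sqrt{2/p}$, and $1-\min_\omega\varrho_p(\omega)\sim\pi/\sqrt{2p}$.*

*Proof.* Let $\mu$ be the average of the point masses at $e^{2\pi ik/p}$, $0\le k<M$. Up to unimodular factors, the unit vectors above have the same Gram matrix as the functions $\lambda^j$ in $L^2(\mu)$, which span that space. The sweep becomes $(\Omega^{-1}P)^p$, where $\Omega$ is multiplication by $\lambda$ and $P=I-\omega\langle\cdot,1\rangle1$. These blocks are contractions of order at most $p$, so $\varrho_p$ is the supremum of their spectral radii.

The eigenvalue equation for $\Omega^{-1}P$ is $(1-z\lambda)v=\omega\langle v,1\rangle$. Here $\langle v,1\rangle\ne0$, since otherwise $v$ would be supported on a single atom and have mean zero. Put $z=e^{-u/p}$. The nonzero eigenvalues of the sweep are then the numbers $e^{-u}$ for which

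$$\sum_{k=0}^{M-1}\frac1{2p}\coth\frac{u-2\pi ik}{2p}=\frac{\sigma M}{2p}.\tag{16}$$

Taking real parts shows that $y=\operatorname{Re}u>0$. We must determine $\inf y$ over all $M$ and all solutions.

For $M=2p-1$ and $u=y-2\pi i$, equation (16) reads

$$\coth\frac y2-\frac1{2p}\coth\frac y{2p}=\sigma\Bigl(1-\frac1{2p}\Bigr).$$

The left side is $1/y+O(y)$. So if $\omega\to0$, there is a root $y\sim\omega/2$.

For $M=2$ and $u=y+\pi i$, it reads

$$\frac{\sinh(y/p)}{\cosh(y/p)-\cos(\pi/p)}=\sigma.$$

So if $\omega p\to\infty$, there is a root $y\sim\pi^2\sigma/(2p)$.

These two roots give the required upper bound on $\inf y$. They also settle the cases $\omega\sqrt p\to0$ and $\omega\sqrt p\to\infty$.

Assume now that $\omega\sqrt p$ has a finite positive limit, and consider solutions with $y=O(p^{-1/2})$. For $\operatorname{Re}z=y$ and $|\operatorname{Im}z|\le\frac32\pi p$, the difference $(2p)^{-1}\coth(z/2p)-1/z$ is $O(1/p)$, and its real part is $O(y/p^2)$.

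Suppose first that $M'=\min(M,p)\to\infty$. Let $u_0$ be the difference between $u$ and the nearest pole of (16), and let $n_0$ be the number of terms having that pole. No pole is shared by more than $2n_0$ terms. Divide (16) by $n_0$, and put $S=\sigma M/(2pn_0)$. Estimating the contributions of the other poles gives

$$\operatorname{Re}\frac1{u_0}=S+O(y),\qquad\Bigl|\operatorname{Im}\frac1{u_0}\Bigr|\le C\log M',\qquad\frac{\sigma M'}{4p}\le S\le\sigma.$$

Therefore

$$\frac1y=\frac{|1/u_0|^2}{\operatorname{Re}(1/u_0)}\le(1+o(1))S+\frac{C\log^2M'}S\le(1+o(1))\sigma,$$

so that $y\ge(1-o(1))\,\omega/2$.

Suppose next that $M$ is fixed, and take $|\operatorname{Im}u|\le\pi p$. The right side of (16) is of exact order $p^{-1/2}$. Its real part therefore forces $u$ to remain bounded. In the limit $u\to2\pi ir$, where $r$ is real and $\sum_{k<M}(r-k)^{-1}=0$. Taking real parts again,

$$y\sim\frac{\sigma M}{2p}\cdot\frac{4\pi^2}{\sum_{k<M}(r-k)^{-2}}.$$

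It remains to show that the last sum is at most $4M$.

The point $r$ lies between two consecutive integers in $[0,M-1]$. Let $X_1\ge X_2$ be the reciprocals of its distances from them, so that $X_1+X_2=X_1X_2$. Put $b=X_1-X_2$. The equation for $r$ gives $b\le\sum_{j=2}^{M-1}(j-\frac12)^{-1}$. Since $\sum_{j\ge2}(j-\frac12)^{-2}<1$, we obtain $b^2\le M-2$. Also,

$$X_1^2+X_2^2=b^2+4+2\sqrt{4+b^2}\le8+\tfrac32b^2.$$

Each of the other $M-2$ terms is at most one. The sum is thus at most $8+\frac52(M-2)\le4M$, as required. ∎

## 3. COMPARISON WITH THE ASYNCHRONOUS IMPLEMENTATION

We return to the model of Section 1. In the scheme of [1], processors apply row steps to private vectors and exchange information by forming convex combinations with a shared vector. Suppose that a row step takes one unit of time and that all other operations are free. All vectors start at zero, and the schedule and the weights do not depend on the data.

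**THEOREM 3.** *There are $\epsilon_1,c_1>0$, depending only on $\gamma$ and $\vartheta$, with the following property. For large $p$, any such computation whose error is at most $\epsilon_1$ for every $u\in\mathcal V$ takes time at least $c_1n$. This holds for any number of processors and any relaxation parameters in $(0,2)$.*

*Proof.* By induction, the error of a vector available at time $N$ is $Gu$, where $G$ is a convex combination of products of at most $N$ factors $I-\omega\langle\cdot,R_{jm}\rangle R_{jm}$. By telescoping, the trace norm of $I-G$ is at most $2N$.

The functions $U_k(x)=e^{2\pi ikx}\sin(\pi x)/(\pi x)$ are orthonormal in $L^2(\mathbb R)$, and $U_k$ has spectrum $[(2k-1)\pi,(2k+1)\pi]$. There are at least $n/C$ pairs $(\xi,k)$ with $\xi>0$ for which this interval lies in $[(1-\gamma)d,\gamma d]$. For each pair let $u_{\xi k}$ and $v_{\xi k}$ have the $\xi$ components $\vartheta U_k$ and $a(2\pi k)$, respectively, and no other components. Then $u_{\xi k}\in\mathcal V$, and

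$$\langle u_{\xi k},v_{\xi k}\rangle=\int_J\vartheta(x)\frac{\sin\pi x}{\pi x}\,dx=:2\epsilon_1>0.$$

If the error is at most $\epsilon_1$, then $|\langle(I-G)u_{\xi k},v_{\xi k}\rangle|\ge\epsilon_1$ for every pair. The $v_{\xi k}$ are orthonormal, and the $u_{\xi k}$ are the images of an orthonormal system under a contraction. The sum of these moduli is therefore at most the trace norm of $I-G$. Hence $\epsilon_1n/C\le2N$. ∎

Fix a tolerance $\epsilon\le\epsilon_1$. By the Corollary, one processor using the optimal $\omega$ needs $O(np^{1/3})$ row steps. The asynchronous scheme can thus gain at most a factor $O(p^{1/3})$ over it, whatever the number of processors. On the other hand, the $L$ rows of a view are orthogonal, so their corrections can be computed simultaneously and added. In the same cost model, ART with the optimal parameter then takes time $O(p^{4/3})$, while the asynchronous scheme needs at least $c_1n\ge c_1p^2$.
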